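# How much does the transportation paradox save for a random square cost matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n\times n$ transportation problems whose costs are independent and uniformly (or exponentially) distributed. The supplies and demands are arbitrary, but do not depend on the costs. We prove that with probability tending to one, the cheapest plan with additional shipments moves at least 13.4% more goods and costs at least 11.4% less than the cheapest plan without them. The exact constants behind these figures are best possible. Moreover, we determine the limits of both optimal costs and of the shipped amount whenever the distributions of the supplies and demands converge together with their (finite) second moments. This extends the $\zeta(2)$ limit from the random assignment problem to the random transportation problem.

*Keywords:* Transportation problem; Transportation paradox; More-for-less paradox; Random assignment problem; Local weak convergence

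## 1. Introduction

A square transportation problem is given by a nonnegative $n\times n$ cost matrix $C=(c_{ij})$, by supplies $a_i\ge 0$ at $n$ sources, and by demands $b_j\ge 0$ at $n$ sinks. Total supply and total demand agree, and we choose the unit of goods so that

$$\sum_{i=1}^n a_i=\sum_{j=1}^n b_j=n. \tag{1}$$

The optimal transportation cost is

$$\mathrm{TP}(C,a,b)=\min\Big\{\sum_{i,j}c_{ij}x_{ij}\;:\;\sum_j x_{ij}=a_i,\ \ \sum_i x_{ij}=b_j,\ \ x\ge 0\Big\}.$$

Raising supplies and demands can lower this cost. This is the *transportation paradox*, or *more-for-less paradox*, described by Charnes and Klingman [4] and by Szwarc [13]. Deĭneko, Klinz and Woeginger [5] proved that a matrix avoids the paradox for all supplies and demands exactly if $c_{qr}\le c_{qt}+c_{sr}$ whenever $q\ne s$ and $r\ne t$. They proposed the severity of this condition as an explanation for an experiment of Finke [7]. As reported in [5], Finke saved on average 18.6% on random $100\times100$ instances by shipping 20.5% more. A violation of the condition, however, only yields *some* supplies and demands with a paradox. It does not tell us whether the paradox arises for given supplies and demands, nor how large it is.

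To measure the paradox, we use the *overshipment problem*

$$\mathrm{OP}(C,a,b)=\min\Big\{\sum_{i,j}c_{ij}x_{ij}\;:\;\sum_j x_{ij}\ge a_i,\ \ \sum_i x_{ij}\ge b_j,\ \ x\ge 0\Big\}.$$

Its value is the least transportation cost that can be reached by raising supplies and demands. For generic costs its optimal plan is unique, and we write $\mathrm{SH}(C,a,b)$ for the total amount that this plan ships.

**Example 1.** Let $n=3$ and $a=b=(1,1,1)$. Let all costs in the first row and in the first column be $1$, and let the other four costs be $5$. Then $\mathrm{TP}=7$. The optimal overshipment plan is $x_{12}=x_{13}=x_{21}=x_{31}=1$, so that $\mathrm{OP}=4$ and $\mathrm{SH}=4$.

From now on the costs are independent, and either all uniform on $[0,1]$ or all exponential with mean $1$. The vectors $a$ and $b$ are deterministic. Limits of random variables are limits in probability as $n\to\infty$, and *whp* means with probability tending to one. Let $\Omega=0.56714\ldots$ solve $\Omega=e^{-\Omega}$, and put

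$$\omega=2\Omega+\Omega^2=1.45593\ldots,\qquad \kappa=\omega/\zeta(2)=0.88510\ldots$$

Our main result (Theorem 12) says that for every $\varepsilon>0$ and for *all* supplies and demands with (1), whp

$$\mathrm{OP}\le(\kappa+\varepsilon)\,\mathrm{TP}\qquad\text{and}\qquad \mathrm{SH}\ge(2\Omega-\varepsilon)\,n .$$

Both constants are attained for $a=b=(1,\dots,1)$. On the way we find the limits of $\mathrm{OP}$ and $\mathrm{SH}/n$ when the distributions of the supplies and demands converge together with their means (Theorem 6). We also find the limit of $\mathrm{TP}$ when they converge together with their finite second moments (Theorem 8).

For unit supplies and demands these questions have been answered before. Aldous [1,2] proved the limit $\zeta(2)=\pi^2/6$ for the assignment problem, following predictions of Mézard and Parisi [11]. The overshipment problem then is the edge cover problem, whose limit $\omega$ is due to Hessler and Wästlund [8]; see also [9,14]. Wästlund [15] treated integer vertex capacities in a model where every edge is used at most once. Dyer, Frieze and McDiarmid [6] gave upper bounds for general linear programs with random costs. Leconte, Lelarge and Massoulié [10] determined maximum flows with general integer capacities, but without costs, in sparse random graphs. We are not aware of an earlier limit theorem for transportation with independent costs and general supply distributions, or of an earlier sharp bound on the size of the paradox in this model.

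Several of our tools come from this literature. The tree limit and the matching rule in Lemma 11 are due to Aldous [1,2]. Penalties and upper and lower boundary conditions are used as by Wästlund [14]. The conservation law in Lemma 3 generalizes one that Parisi and Wästlund [12] use for matchings. Equation (6) is the maximum flow recursion that appears in [10].

## 2. The penalized problem and its local limit

We view sources and sinks as the vertices of $K_{n,n}$. The edge $ij$ has *length* $\ell_{ij}=nc_{ij}$, so that

$$\Pr(\ell_{ij}\le t)\le t/n\qquad\text{and}\qquad\Pr(\ell_{ij}>t)\le e^{-t/n}.$$

The *requirement* $w_v$ of a vertex $v$ is its supply or demand. The length of the shortest edge at $v$ is denoted by $m_v$, and it satisfies $\Pr(m_v>t)\le e^{-t}$. For a plan $x\ge0$, the *load* $x(v)$ is the amount shipped along edges at $v$, and $|x|=\sum_e x_e$.

A sequence of pairs $(a,b)$ is called *convergent* if the empirical distributions of $a$ and $b$ converge weakly to the laws of random variables $\alpha$ and $\beta$, and their means converge to $\mathbb E\alpha<\infty$ and $\mathbb E\beta<\infty$. The empirical distributions are then uniformly integrable. We take $\alpha$ and $\beta$ independent. In this section we fix a convergent sequence, and we do not need (1).

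Fix $h>0$ and $\sigma\in\{0,h\}$. The *penalized problem* is to minimize

$$\sum_e\ell_ex_e+h\sum_v\big(w_v-x(v)\big)^++\sigma\sum_v\big(x(v)-w_v\big)^+$$

over all $x\ge0$. An optimal plan only uses the graph $\Gamma_n$ of the edges of length at most $2h$, and it satisfies $x_{vz}\le\max\{w_v,w_z\}$.

Let $\mathcal T$ be the following random tree. The root is a source, and the generations alternate between sources and sinks. The lengths of the edges from a vertex to its children form a Poisson process of rate one on $(0,2h)$. Sources and sinks carry independent requirements distributed as $\alpha$ and $\beta$, respectively. Let $\mathcal T'$ be an independent tree of this kind whose root is a sink. Let $\mathcal T_\ell$ result from joining the two roots by an edge $e_0$ of length $\ell$. By the Palm property of the Poisson process, in both $\mathcal T$ and $\mathcal T'$ we have

$$\mathbb E\sum_{e\text{ at the root}}\psi(e)=\int_0^{2h}\mathbb E_{\mathcal T_\ell}\,\psi(e_0)\,d\ell \tag{2}$$

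for every integrable function $\psi$ of the tree as seen from an edge.

The exploration of $\Gamma_n$ to a fixed depth from one or two random vertices converges to one or two independent such trees; see [1,3] and [14, Section 2.4]. Here shapes and lengths converge in total variation, and the requirements are sampled without replacement from $a$ and $b$. Chebyshev's inequality and uniform integrability give the usual law of large numbers:

**(L)** Let $\psi$ be a measurable function of the neighbourhood of fixed radius of a vertex. Suppose that $\psi$ is continuous in the requirements and that $|\psi(v)|=O(w_v)$. Then its averages over the sources and over the sinks of $\Gamma_n$ converge to its expectations at the roots of $\mathcal T$ and $\mathcal T'$. For such a function of an edge with $|\psi(vz)|=O(w_v+w_z)$, the sum $\frac1n\sum_e\psi(e)$ converges to (2).

We first solve the penalized problem on a finite rooted tree with arbitrary real requirements. Put $D_v(t)=\infty$ for $t<-\sigma$, put $D_v(t)=0$ for $t\ge h$, and put

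$$D_v(t)=\Big(w_v-\sum_{z\text{ child of }v}D_z(\ell_{vz}-t)\Big)^+\qquad\text{for }-\sigma\le t<h. \tag{3}$$

These functions are nonincreasing. For two such functions and for $\ell>0$ let

$$f(\ell;D,D')=\sup_{s+t>\ell}\min\{D(s),D'(t)\}.$$

Let $U(y)=\sup\{t:D(t)>y\}$, and define $U'$ likewise. Then $f(\ell;D,D')$ is the measure of the set $\{y>0:U(y)+U'(y)>\ell\}$. Hence Fubini's theorem gives

$$\int_0^{2h}f\,d\ell=\int_{\mathbb R}\min\{D(t),D'(-t)\}\,dt, \tag{4}$$

$$\int_0^{2h}\ell f\,d\ell=\iint_{s+t>0}\min\{D(s),D'(t)\}\,ds\,dt. \tag{5}$$

**Lemma 2.** *Let $x$ be optimal for the penalized problem on a finite tree. Delete an edge $e$, root the two components at the ends of $e$, and let $D,D'$ be the functions at these roots. Then $f(\ell_e;D,D')\le x_e\le f(\ell_e-;D,D')$, where the upper bound is the limit from the left.*

**Proof.** Let $\Phi_v(y)$ be the optimal value on the subtree of $v$ when $w_v$ is replaced by $y\in\mathbb R$. It is the infimal convolution of the function $s\mapsto\max\{hs,-\sigma s\}$ with the functions $s\mapsto\ell_{vz}s+\Phi_z(w_z-s)$ on $s\ge0$, one for each child $z$. Thus $\Phi_v$ is convex and piecewise linear, with slopes in $[-\sigma,h]$.

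We claim that for all but finitely many $t$, the value $D_v(t)$ is the measure of $\{s\ge0:\Phi_v'(w_v-s)>t\}$. Only $-\sigma<t<h$ needs an argument. Subtract $ts$ from all the functions in the convolution. The first one is then minimized at $0$. By induction, the one for $z$ is minimized at $D_z(\ell_{vz}-t)$, which may be infinite. Minimizers add up under infimal convolution. So the slope of $\Phi_v$ exceeds $t$ exactly to the right of $\sum_zD_z(\ell_{vz}-t)$, and the claim follows.

For $e=vz$, the value $x_e$ minimizes $\ell_es+\Phi_v(w_v-s)+\Phi_z(w_z-s)$ over $s\ge0$. By the claim, this function has derivative $\ell_e-U(s)-U'(s)$ almost everywhere. This gives both bounds. □

On the possibly infinite trees $\mathcal T$ and $\mathcal T'$ we approximate (3) from both sides. Start with $D_v^{0,-}=0$ and $D_v^{0,+}=w_v$ on $[-\sigma,h)$, with the same conventions as before outside this interval. Define $D^{k+1,\pm}$ by using $D^{k,\mp}$ on the right-hand side of (3). Induction shows that

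$$D^{k,-}\le D^{k+1,-}\le D^{k+1,+}\le D^{k,+}.$$

Hence there are limits $D^-\le D^+$, and (3) maps each of them to the other.

Their laws are described by two systems of distributional equations. For $0<\rho\le1$, the first one is

$$A_\rho\overset{d}{=}\Big(\alpha-\sum_{k=1}^{N}B_{\rho,k}\Big)^+,\qquad B_\rho\overset{d}{=}\Big(\beta-\sum_{k=1}^{N}A_{\rho,k}\Big)^+. \tag{6}$$

Here $N$ is Poisson with mean $\rho$, the summands are copies of $B_\rho$ and $A_\rho$, and everything is independent. A Galton–Watson tree with offspring $N$ is almost surely finite. Therefore (6) has a unique solution, obtained by evaluating the recursion from the leaves of this tree.

For $\lambda>0$, the second system asks for measurable families of laws with

$$\alpha_t\overset{d}{=}\Big(\alpha-\sum_{s\in\Pi,\ s<t}\beta_s\Big)^+,\qquad \beta_t\overset{d}{=}\Big(\beta-\sum_{s\in\Pi,\ s>t}\alpha_s\Big)^+\qquad(0\le t\le\lambda). \tag{7}$$

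Here $\Pi$ is a Poisson process of rate one on $[0,\lambda]$. Given $\Pi$, all variables on the right are independent and have the indicated laws.

**Lemma 3.** *For every $t\in(-\sigma,h)$, almost surely $D^-(t)=D^+(t)$ at the roots of $\mathcal T$ and $\mathcal T'$. Call the common values $D(t)$ and $D'(t)$, respectively.*

(i) *Let $\sigma=0$ and $\rho=1-e^{-h}$. Then $D(t)$ is distributed as $A_\rho$ with probability $e^{-t}$, and is zero otherwise. The same holds for $D'(t)$ and $B_\rho$.*

(ii) *Let $\sigma=h$ and $\lambda=2h$. Then (7) has a unique solution. For $0<t<\lambda$ it is given by $\alpha_t\overset d=D(t-h)$ and $\beta_t\overset d=D'(h-t)$. With $\alpha_t$ and $\beta_t$ independent, it satisfies*

$$-\frac{d}{dt}\mathbb E\alpha_t=\mathbb E\min\{\alpha_t,\beta_t\}=\frac{d}{dt}\mathbb E\beta_t. \tag{8}$$

**Proof.** (i) If the root has an edge shorter than $t$, then $D^\pm(t)=0$. With probability $e^{-t}$ it has none. In that case only the children with $\ell-t\in[0,h)$ matter, and these differences form a Poisson process of rate one.

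Let $\delta(t)$ and $\delta'(t)$ be the probabilities of $D^-(t)\ne D^+(t)$ at the two roots. We obtain $\delta(t)\le e^{-t}\int_0^h\delta'$ and $\delta'(t)\le e^{-t}\int_0^h\delta$. Since $\int_0^he^{-t}dt=\rho<1$, both functions vanish. The same observation shows that $D(t)$ is distributed as $D(0)$ with probability $e^{-t}$, and is zero otherwise. By Poisson thinning, $D(0)$ and $D'(0)$ solve (6).

(ii) Consider any solution of (7). Then $\alpha_t$ is the state at time $t$ of a process that starts at $\alpha$ and jumps from $y$ to $(y-\beta_s)^+$ at every $s\in\Pi$. For bounded measurable $\psi$ this gives

$$\mathbb E\psi(\alpha_\lambda)-\mathbb E\psi(\alpha_t)=\int_t^\lambda\Big(\mathbb E\psi\big((\alpha_s-\beta_s)^+\big)-\mathbb E\psi(\alpha_s)\Big)ds. \tag{9}$$

An analogous equation holds for $\beta_t$, with time reversed. By truncation we may take $\psi(y)=y$, and this yields (8). In particular $\mathbb E\alpha_t+\mathbb E\beta_t$ is constant, so that

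$$\mathbb E\alpha_\lambda-\mathbb E\beta_0=\mathbb E\alpha-\mathbb E\beta. \tag{10}$$

Define $\alpha_t^\pm$ and $\beta_t^\pm$ from $D^\pm$ as in the statement. By (3), both $(\alpha^+,\beta^-)$ and $(\alpha^-,\beta^+)$ solve (7), where (7) serves as the definition at the two endpoints. Equation (10) gives

$$0\le\mathbb E\alpha^+_\lambda-\mathbb E\alpha^-_\lambda=\mathbb E\beta^-_0-\mathbb E\beta^+_0\le0.$$

So the stochastically ordered variables $\alpha^-_\lambda$ and $\alpha^+_\lambda$ have the same law. As $\beta^\pm_\lambda\overset d=\beta$, the two solutions agree at time $\lambda$.

Let $\delta(t)$ be the total variation distance between $\alpha^+_t$ and $\alpha_t^-$ plus that between $\beta^+_t$ and $\beta_t^-$. From (9) and its analogue we get $\delta(t)\le3\int_t^\lambda\delta$, and Gronwall's inequality gives $\delta=0$. Since $D^-\le D^+$, equality in law implies almost sure equality. Finally, by induction on $k$, every solution of (7) lies stochastically between the laws given by $D^{k,-}$ and $D^{k,+}$. This proves uniqueness. □

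**Lemma 4.** *Optimal plans $x$ of the penalized problem on $K_{n,n}$ satisfy*

$$\frac{|x|}{n}\to\int_{\mathbb R}\mathbb E\min\{D(t),D'(-t)\}\,dt,\qquad \frac1n\sum_e\ell_ex_e\to\iint_{s+t>0}\mathbb E\min\{D(s),D'(t)\}\,ds\,dt.$$

**Proof.** Let $e$ be an edge of $\Gamma_n$ whose neighbourhood of radius $k$ is a tree. Freeze $x$ outside this tree. The remaining part of $x$ is optimal on the tree, once the requirements at depth $k$ have been reduced by the frozen loads. The functions $D_v$ at depth $k$ then lie between $D^{0,-}_v$ and $D^{0,+}_v$. By Lemma 2 and monotonicity,

$$f(\ell_e;D^{k,-},D'^{\,k,-})\le x_e\le f(\ell_e-;D^{k,+},D'^{\,k,+}).$$

Both bounds are Lipschitz in the requirements, and are at most the larger requirement at the ends of $e$. For all other edges $vz$ we use the bounds $0$ and $\max\{w_v,w_z\}$. Now apply (L), (4) and (5). Then let $k\to\infty$, using Lemma 3 and dominated convergence. □

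## 3. The limits for general supplies and demands

We now remove the penalties, starting with the overshipment problem. This problem makes sense for every requirement vector $w\ge0$, and we write $\mathrm{SH}(w)$ for the shipped amount. Almost surely no nontrivial combination of the lengths with coefficients $0,\pm1$ vanishes, and we assume this throughout.

**Lemma 5.** *For every $w\ge0$ the optimal overshipment plan is unique. Moreover, $|\mathrm{SH}(w)-\mathrm{SH}(w')|\le\sum_v|w_v-w'_v|$.*

**Proof.** Let $x$ and $x'$ be optimal for $w$ and $w'$. As in [5], decompose $x'-x$ into weighted alternating simple paths and cycles whose signs agree with those of $x'-x$. The paths that end at $v$ move its load from $x(v)$ towards $x'(v)$, and their weights add up to $|x'(v)-x(v)|$. Every piece of the decomposition has nonzero cost.

If a piece has negative cost, then adding a small multiple of it to $x$ must destroy feasibility. So the piece has an end $v$ with $w'_v\le x'(v)<x(v)=w_v$. If it has positive cost, we subtract it from $x'$ and find an end $v$ with $w_v\le x(v)<x'(v)=w'_v$. In both cases $|x'(v)-x(v)|\le|w_v-w'_v|$.

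Hence the total weight of all pieces is at most $\sum_v|w_v-w'_v|$. Each piece changes the shipped amount by at most its weight. The case $w=w'$ gives uniqueness. □

**Theorem 6.** *Consider a convergent sequence $(a,b)$, which need not satisfy (1). Let $A,B$ be independent and solve (6) with $\rho=1$. Then*

$$\mathrm{OP}(C,a,b)\to\mathbb EA+\mathbb EB+\mathbb E\min\{A,B\},\qquad \frac{\mathrm{SH}(C,a,b)}n\to\mathbb EA+\mathbb EB.$$

**Proof.** Let $x$ solve the penalized problem with $\sigma=0$. Lemmas 3(i) and 4 give

$$\frac{|x|}n\to\rho\,(\mathbb EA_\rho+\mathbb EB_\rho),$$

$$\frac1n\sum_e\ell_ex_e\to(\mathbb EA_\rho+\mathbb EB_\rho)\int_0^hte^{-t}dt+\rho^2\,\mathbb E\min\{A_\rho,B_\rho\}.$$

As $h\to\infty$, the finite trees behind (6) converge in total variation to those for $\rho=1$. Since $A_\rho$ and $B_\rho$ are dominated by $\alpha$ and $\beta$, the right-hand sides tend to the claimed limits.

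Let $r_v=(w_v-x(v))^+$ be the shortage at $v$. By optimality, $r_v>0$ implies $m_v\ge h$. Covering all shortages along shortest edges shows that

$$0\le n\,\mathrm{OP}-\sum_e\ell_ex_e\le\sum_vw_vm_v\mathbf 1_{\{m_v\ge h\}}.$$

Furthermore, $x$ is the optimal overshipment plan for $w-r$. So Lemma 5 gives $\big|\mathrm{SH}-|x|\big|\le\sum_vw_v\mathbf 1_{\{m_v\ge h\}}$. Both error terms have expectation $O(n(1+h)e^{-h})$, and the theorem follows. □

In the transportation problem a shortage cannot be covered along a shortest edge, because the other end may be saturated. We repair shortages by means of the following uniform bound, where $\|\cdot\|$ is the Euclidean norm.

**Lemma 7.** *For every $M\ge1$ there is a constant $K$ with the following property. Let $a,b$ satisfy (1). Then whp $\mathrm{TP}(C,a',b')\le K$ holds simultaneously for all $a'\ge a$ and $b'\ge b$ with equal totals and with $\|a'\|^2,\|b'\|^2\le Mn$.*

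**Proof.** We may assume $\|a\|^2,\|b\|^2\le Mn$. Put $\gamma=1/(4M)$. The set $J=\{j:b_j\ge\frac12\}$ has total demand at least $n/2$, so $|J|\ge\gamma n$ by the Cauchy–Schwarz inequality. For integers $1\le k\le n$ and $m\ge1$ put

$$L(k,m)=\frac8\gamma\Big(\frac mk+\log\frac{en}k\Big).$$

We claim that whp the following holds for all $k,m$ and all sets $S$ of $k$ sources.

(a) Every set of at least $\gamma n$ sinks is joined to $S$ by an edge of length at most $2n/(\gamma k)$.

(b) If $L(k,m)\le n/k$, then more than $m$ sinks of $J$ are joined to $S$ by edges of length at most $L(k,m)$.

Property (a) fails with probability at most $4^ne^{-2n}$. In (b), the number $N$ of joined sinks is binomial with mean at least $\gamma kL(k,m)/2$. Hence

$$\Pr(N\le m)\le e^m\,\mathbb Ee^{-N}\le e^{m-\mathbb EN/2}\le e^{-m}(en/k)^{-2k}.$$

There are at most $(en/k)^k$ sets $S$, and $\sum_{k=1}^n(en/k)^{-k}\to0$. This proves the claim. The same holds with the roles of sources and sinks exchanged.

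Now let $a',b'$ have total $H\ge n$, and let $(u,v)$ be an optimal dual solution for the lengths $\ell_{ij}$. Partition $[0,H]$ into intervals of sizes $a'_i$ in order of decreasing $u_i$, and also into intervals of sizes $b'_j$ in order of increasing $v_j$. Let $i(s)$ and $j(s)$ index the intervals that contain $s$. Then

$$n\,\mathrm{TP}(C,a',b')=\int_0^H\big(u_{i(s)}+v_{j(s)}\big)\,ds.$$

The set $S=\{i:u_i\ge u_{i(s)}\}$ has supply at least $s$, and the set $T=\{j:v_j\ge v_{j(s)}\}$ has demand at least $H-s$. By dual feasibility, the integrand is at most the length of any edge between $S$ and $T$.

Let $s\le H/2$. Then $|T|\ge\gamma n$, and at most $m=\lceil2s\rceil$ sinks of $J$ lie outside $T$. Number the sources so that $a'_1\ge\dots\ge a'_n$, and let $k$ be the least index with $a'_1+\dots+a'_k\ge s$. Then $|S|\ge k$. Apply (b) to $k$ elements of $S$ if $L(k,m)\le n/k$, and apply (a) otherwise. In both cases the integrand is at most $(2/\gamma)L(k,m)$.

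Up to a factor depending only on $M$, the integral over $[0,H/2]$ is therefore at most

$$\sum_{k=1}^na'_k\Big(\frac{a'_1+\dots+a'_k}k+\log\frac{en}k\Big)\le2Mn+\sqrt{5M}\,n.$$

Here we used the inequalities of Cauchy–Schwarz and Hardy, and the bound $\sum_k\log^2(en/k)\le5n$. The integral over $[H/2,H]$ is treated symmetrically. □

**Theorem 8.** *Consider a convergent sequence $(a,b)$ with (1). Let $q(\lambda)=\mathbb E\alpha_\lambda$, where $(\alpha_t,\beta_t)$ is the unique solution of (7) on $[0,\lambda]$. If $\|a\|^2/n\to\mathbb E\alpha^2<\infty$ and $\|b\|^2/n\to\mathbb E\beta^2<\infty$, then*

$$\mathrm{TP}(C,a,b)\to\int_0^\infty q(\lambda)\,d\lambda<\infty.$$

*If $\mathbb E\alpha^2$ or $\mathbb E\beta^2$ is infinite, then $\mathrm{TP}(C,a,b)\to\infty$.*

**Proof.** Let $x$ solve the penalized problem with $\sigma=h=\lambda/2$, and let $nV_n(\lambda)$ be its value. No load exceeds its requirement, since otherwise reducing the plan on an edge at that vertex would pay off. Thus

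$$nV_n(\lambda)=\sum_e\ell_ex_e+\lambda(n-|x|)\le n\,\mathrm{TP}.$$

The function $V_n$ is concave, tends to $0$ as $\lambda\to0$, and has derivative $1-|x|/n\in[0,1]$ almost everywhere. By Lemma 4 and (8), we have $1-|x|/n\to q(\lambda)$. Bounded convergence gives $V_n(\lambda)\to\int_0^\lambda q$.

Jensen's inequality in (7) gives $q(\lambda)\ge\mathbb E(\alpha-\lambda)^+$, and hence $\int_0^\infty q\ge\mathbb E\alpha^2/2$. By (10) the same holds for $\beta$. This proves the last statement.

Now suppose that the second moments converge to finite limits as stated. Choose $M$ such that $\|a\|,\|b\|\le(\sqrt M-1)\sqrt n$, and take $K$ from Lemma 7. Whp $\mathrm{TP}\le K$, so that $\int_0^\infty q\le K$. Also, the shortage vectors $r\le a$ and $r'\le b$ of $x$ whp have the common total $n-|x|\le Kn/\lambda$.

Fix $0<\eta<1$. For every $L$ we have $\|r\|^2\le LKn/\lambda+\sum_{a_i>L}a_i^2$, and similarly for $r'$. The squared requirements are uniformly integrable. So for every sufficiently large fixed $\lambda$, whp $\|r\|,\|r'\|\le\eta\sqrt n$. Lemma 7 then provides a transportation plan $x'$ of cost at most $K$ for

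$$a'=a+\frac{1-\eta}\eta\,r,\qquad b'=b+\frac{1-\eta}\eta\,r'.$$

The plan $(1-\eta)x+\eta x'$ meets $a$ and $b$ exactly. Hence whp $V_n(\lambda)\le\mathrm{TP}\le V_n(\lambda)+\eta K$. Let $\lambda\to\infty$ and then $\eta\to0$. □

For $\alpha=\beta=1$, the variables $A$ and $B$ equal $1$ with probability $\Omega$ and vanish otherwise. In (7), the function $y(t)=\mathbb E\beta_t$ runs from $q=q(\lambda)$ to $1$ and satisfies $y'=y(1+q-y)$. This gives the relation $\lambda=-2\log q/(1+q)$ of [12], whose right-hand side has integral $\zeta(2)$ over $0<q<1$. With $\mathbf 1=(1,\dots,1)$ we thus recover

$$\mathrm{TP}(C,\mathbf 1,\mathbf 1)\to\zeta(2),\qquad\mathrm{OP}(C,\mathbf 1,\mathbf 1)\to\omega,\qquad\mathrm{SH}(C,\mathbf 1,\mathbf 1)/n\to2\Omega. \tag{11}$$

## 4. The minimum size of the paradox

In this section $a$ and $b$ always satisfy (1). We measure their distance from the constant vectors by

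$$d=d(a,b)=\frac1{n^2}\sum_{i,j}(a_i-b_j)^+=1-\frac1{n^2}\sum_{i,j}\min\{a_i,b_j\}\in[0,1].$$

Along a convergent sequence, $d$ tends to $d_\infty=\mathbb E(\alpha-\beta)^+=\mathbb E(\beta-\alpha)^+$. We compare each of the three quantities with its value in (11).

**Lemma 9.** *Along a convergent sequence, the limit of $\mathrm{OP}(C,a,b)$ is at most $\omega+(2-\omega)d_\infty$.*

**Proof.** The optimal overshipment plan for unit requirements is a minimal edge cover, and hence a union of disjoint stars. Choose one edge from every star uniformly at random. This gives a matching $\mathcal M$. Every other edge of the cover has an unmatched leaf $v$, and has length at least $m_v$. Therefore

$$\sum_{ij\in\mathcal M}(m_i+m_j-\ell_{ij})\ge\sum_vm_v-n\,\mathrm{OP}(C,\mathbf 1,\mathbf 1).$$

Ship $\min\{a_i,b_j\}$ along every edge $ij\in\mathcal M$, and ship the remaining requirement of every vertex along its shortest edge. This shows that

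$$n\,\mathrm{OP}(C,a,b)\le\sum_vw_vm_v-\sum_{ij\in\mathcal M}\min\{a_i,b_j\}\,(m_i+m_j-\ell_{ij}).$$

By symmetry, the expectation of $\mathbf 1_{\{ij\in\mathcal M\}}(m_i+m_j-\ell_{ij})$ is the same for all pairs $i,j$. Since $\mathbb Em_v\le1$, we obtain

$$\mathbb E\,\mathrm{OP}(C,a,b)\le2d+(1-d)\,\mathbb E\,\mathrm{OP}(C,\mathbf 1,\mathbf 1).$$

The variable $\mathrm{OP}(C,\mathbf 1,\mathbf 1)\le\frac1n\sum_vm_v$ is bounded in $L^2$, so its mean tends to $\omega$. Fatou's lemma completes the proof. □

**Lemma 10.** *For every sequence $(a,b)$ and every $\varepsilon>0$, whp $\mathrm{SH}(C,a,b)\ge(2\Omega-\varepsilon)n$.*

**Proof.** We first show that the variables in Theorem 6 satisfy

$$\mathbb E\alpha+\mathbb E\beta-\mathbb EA-\mathbb EB\le2-2\Omega\qquad\text{whenever }\mathbb E\alpha,\mathbb E\beta\le1. \tag{12}$$

Let $\rho<1$, and consider the two Galton–Watson trees behind (6), one rooted at a source and one at a sink. Let $\nu$ be the largest total amount that can be shipped in them subject to $x(v)\le w_v$. An optimal plan is found greedily from the leaves upwards. In this process each vertex takes as much as it can from its children, and its residual requirement is the value that recursion (6) assigns to it. Summing over the generations gives

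$$(1-\rho)\,\mathbb E\nu=\mathbb E\alpha+\mathbb E\beta-\mathbb EA_\rho-\mathbb EB_\rho.$$

Given the shapes of the trees, fix a vertex cover of minimum cardinality. Then $\nu$ is at most the total requirement of this cover, whose conditional expectation is at most its cardinality. By Kőnig's theorem, this cardinality is the value of $\nu$ for unit requirements. So $\mathbb E\nu$ is largest for $\alpha=\beta=1$, and $\rho\to1$ yields (12).

Now consider the given sequence. Its empirical distributions are tight, so by passing to subsequences we may assume that they converge weakly. For fixed $K$, the truncated requirements $\bar w_v=\min\{w_v,K\}$ then form a convergent sequence. By Theorem 6 and (12), whp

$$\mathrm{SH}(\bar w)\ge\sum_v\bar w_v-(2-2\Omega+\varepsilon/2)\,n. \tag{13}$$

Call an edge $vz$ *short* if $\ell_{vz}\le m_v+m_z$. Optimal overshipment plans only use short edges. Call $v$ *bad* if the vertices joined to it by short edges have total requirement at least $K$, and *good* otherwise. By conditioning on all other lengths, we see that an edge is short with probability at most $2/(n-1)$. So a vertex is bad with probability at most $4/K$, and

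$$\mathbb E\sum_{v\text{ bad}}w_v\le 8n/K.$$

Let $x$ be optimal for $\bar w$, and let $y\ge0$ be an optimal dual solution. A good vertex $v$ with $w_v>K$ has a neighbour $z$ with $x_{vz}>w_z$. Complementary slackness gives $y_z=0$ and $y_v=\ell_{vz}$. For every such $v$, add $w_v-K$ to $x_{vz}$. The resulting plan still satisfies complementary slackness with $y$, for the requirements in which only the bad vertices are truncated. So it is optimal for these requirements, and Lemma 5 gives

$$\mathrm{SH}(w)\ge\mathrm{SH}(\bar w)+\sum_v(w_v-\bar w_v)-2\sum_{v\text{ bad}}w_v.$$

Combine this with (13) and with $\sum_vw_v=2n$. By Markov's inequality, the claimed bound fails with probability at most $32/(\varepsilon K)+o(1)$. Since $K$ is arbitrary, the lemma follows. □

By Lemma 9, unequal requirements raise the limit of $\mathrm{OP}$ by at most $(2-\omega)d_\infty$. We therefore need that they raise $\mathrm{TP}$ by at least $(2-\omega)d_\infty/\kappa$, where $(2-\omega)/\kappa=0.6146\ldots$. This is the main step.

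**Lemma 11.** *Along a convergent sequence and for every $\varepsilon>0$, whp*

$$\mathrm{TP}(C,a,b)\ge\zeta(2)+0.65\,d_\infty-\varepsilon.$$

**Proof.** By exchanging sources and sinks if necessary, we may assume $p=\Pr(\alpha\ge\beta)\ge\frac12$. Fix $h$, and work on the trees of Section 2. We start from a dual solution of the assignment problem, and then raise the potentials of those sources whose supply is at least the demand of their partner.

*Step 1: The matching.* Apply Lemma 3(ii) with all requirements replaced by $1$. On $[-h,h)$ the functions $D^{k,\pm}$ are then indicators of initial intervals, and the endpoints of these intervals have a common limit. For adjacent vertices $v,z$ we thus obtain a number $X_{v\to z}\in[-h,h]$. It depends only on the lengths in the component of $v$ after deletion of the edge $vz$, and

$$X_{v\to z}=\min\Big\{h,\ \min_{z'\ne z}\big(\ell_{vz'}-X_{z'\to v}\big)\Big\}.$$

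Call $\ell_{vz}-X_{z\to v}$ the *offer* of $z$ to $v$, and regard $h$ as one further offer to $v$. The offers to $v$ are almost surely distinct, since the numbers $X_{z\to v}$ do not depend on the lengths at $v$. Let $\varphi_v$ be the smallest offer to $v$.

The neighbour $z$ makes the smallest offer to $v$ if and only if $\ell_{vz}<X_{v\to z}+X_{z\to v}$. This condition is symmetric, so the edges that satisfy it form a matching. If $z$ is not the partner of $v$, then $X_{v\to z}=\varphi_v$. Unmatched vertices have $\varphi_v=h$.

Colour a matched sink $j$ *red* if its partner $i$ satisfies $w_i\ge w_j$ for the true requirements. Colour each unmatched sink red independently with probability $p$. The matching depends only on the lengths. Hence, given the tree and its lengths, the sinks are red independently with probability $p$.

*Step 2: A dual solution.* For adjacent sources $i$ and sinks $j$ we define numbers $\tilde X_{i\to j}$ and $\tilde Y_{j\to i}$ by two rules. The first one is

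$$\tilde X_{i\to j}=\min\Big\{h,\ \min_{j'\ne j}\big(\ell_{ij'}-\tilde Y_{j'\to i}\big)\Big\}. \tag{14}$$

For the second one, consider the offers to $j$ other than that of $i$. If the smallest of them is $h$, put $\tilde Y_{j\to i}=h$. Otherwise let the source $i^*$ make the smallest of them, let $Y^*$ be the second smallest, and put

$$\tilde Y_{j\to i}=\begin{cases}\min\{Y^*,\ \ell_{i^*j}-\tilde X_{i^*\to j}\}&\text{if $j$ is red},\\ Y^*&\text{otherwise}.\end{cases} \tag{15}$$

Iterate these rules, starting from $\tilde X=-h$. The values $\tilde X$ are nondecreasing during the iteration. The inequality $\tilde X\le X$ implies $\tilde Y_{j\to i}\ge X_{j\to i}$, and is therefore preserved. In the limit we obtain a solution of (14) and (15) with $-h\le\tilde X\le X$. Each value depends only on the lengths and colours on its own side of the edge, and the colours of unmatched sinks play no role.

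Give every unmatched vertex the potential $h$. For a matched pair $i,j$ put

$$u_i=\varphi_i+\Delta_{ij},\qquad v_j=X_{j\to i}-\Delta_{ij},\qquad \Delta_{ij}=\mathbf 1_{\{j\text{ red}\}}\big(\tilde X_{i\to j}+X_{j\to i}-\ell_{ij}\big)^+.$$

Since $\varphi_i=\ell_{ij}-X_{j\to i}$, we have $u_i+v_j=\ell_{ij}$. If $j$ is red, then $u_i=\max\{\varphi_i,\tilde X_{i\to j}\}$ and $v_j=\min\{X_{j\to i},\ell_{ij}-\tilde X_{i\to j}\}$. All potentials lie in $[-h,h]$.

Let $ij'$ be an edge outside the matching. We claim that

$$v_{j'}\le\ell_{ij'}-\varphi_i\qquad\text{and}\qquad v_{j'}\le\tilde Y_{j'\to i}.$$

Note that $\ell_{ij'}-\varphi_i$ is the offer of $i$ to $j'$. If $j'$ is unmatched, this offer exceeds $h$, and $\tilde Y_{j'\to i}=h$. If $j'$ has a partner, then this partner is the source $i^*$ in (15). In that case $X_{j'\to i^*}$ is at most the offer of $i$, and also at most $Y^*$. This proves the claim.

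Now either $u_i=\varphi_i$, or $i$ has a partner $j\ne j'$ and $u_i=\tilde X_{i\to j}\le\ell_{ij'}-\tilde Y_{j'\to i}$. In both cases $u_i+v_{j'}\le\ell_{ij'}$. So the potentials are dual feasible on the tree.

*Step 3: Transfer to $K_{n,n}$.* Let $\Lambda$ be the expectation of $w_iu_i$ at the root of $\mathcal T$ plus the expectation of $w_jv_j$ at the root of $\mathcal T'$. We show that whp $\mathrm{TP}\ge\Lambda-\varepsilon/2$.

The potential of a source is a measurable function of the tree rooted at this source. Approximate it in $L^1$ by functions $u^{(k)}$ of the neighbourhood of radius $k$ that are continuous in the requirements and take values in $[-h,h]$. Evaluate $u^{(k)}$ in $\Gamma_n$, with value $0$ where the neighbourhood is not a tree, and put

$$v^{(k)}_j=\min\Big\{h,\ \min_i\big(\ell_{ij}-u_i^{(k)}\big)\Big\}.$$

This is a feasible dual solution on $K_{n,n}$. Only edges of $\Gamma_n$ affect the minimum. So by (L), its objective value divided by $n$ converges to the corresponding expectation on the trees.

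By (2), the expected total approximation error at the neighbours of the root of $\mathcal T'$ equals the expectation of degree times error at the root of $\mathcal T$. This tends to $0$ as $k\to\infty$. Hence at the root $j$ of $\mathcal T'$, the value $v^{(k)}_j$ tends in probability to $\min\{h,\min_i(\ell_{ij}-u_i)\}$, which is at least $v_j$ by Step 2. Dominated convergence and weak duality give the assertion.

*Step 4: The dual objective value.* Let $X$, $\tilde X$ and $Y$ denote the values $X_{i\to j}$, $\tilde X_{i\to j}$ and $X_{j\to i}$ on the edge $e_0=ij$ of $\mathcal T_\ell$. By Step 1, $Y$ is independent of $(X,\tilde X)$, and the joint law does not depend on $\ell$. Put

$$Z=\tfrac12\,\mathbb E\big((X+Y)^+\big)^2,\qquad g=\tfrac12\,\mathbb E\big((\tilde X+Y)^+\big)^2.$$

Without the terms $\Delta_{ij}$, the potentials are independent of the requirements, which have mean $1$. By (2), the matched vertices then contribute $\int_0^{2h}\ell\Pr(\ell<X+Y)\,d\ell=Z$ to $\Lambda$. The contribution of the unmatched vertices is nonnegative.

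The term $\Delta_{ij}$ of a matched pair adds $(w_i-w_j)^+(\tilde X_{i\to j}+X_{j\to i}-\ell_{ij})^+$. Given the lengths, $\tilde X_{i\to j}$ depends only on the colours of other matched pairs, and so it is independent of $(w_i,w_j)$. On edges outside the matching the second factor vanishes, because $\tilde X\le X$. Applying (2) once more, we get

$$\Lambda\ge Z+d_\infty\,g. \tag{16}$$

*Step 5: Estimating $g$.* For $-h<t<h$ let $F(t)=\Pr(X>t)$, $\tilde F(t)=\Pr(\tilde X>t)$ and $G(t)=\Pr(Y>-t)$. Put

$$P(t)=\int_{-h}^tG,\qquad Q(t)=\int_t^hF,\qquad\tilde Q(t)=\int_t^h\tilde F.$$

The offers of the children of a vertex form a Poisson process. Hence $F=e^{-P}$ and $G=e^{-Q}$. By Fubini's theorem,

$$Z=\int_{-h}^hFP=\int_{-h}^hGQ,\qquad g=\int_{-h}^h\tilde FP=\int_{-h}^hG\tilde Q.$$

The number of children of a sink with $\ell-X\le-t$ is Poisson with mean $Q(t)$. Those with $\ell-\tilde X\le-t$ form a subset of mean size $\tilde Q(t)$. By (15), we have $\tilde Y>-t$ in exactly two cases. Either there is no child of the first kind. Or there is exactly one, and it is not true that both the sink is red and this child is of the second kind. Therefore $\Pr(\tilde Y>-t)=G(t)\big(1+Q(t)-p\tilde Q(t)\big)$. Now (14) gives

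$$\tilde F=Fe^{-R},\qquad\text{where}\quad R(t)=\int_{-h}^tG\,(Q-p\tilde Q).$$

Since $\tilde Q\le Q$, the function $R$ is nondecreasing. The ratio $\tilde Q(t)/Q(t)$ is the average of $e^{-R}$ over $(t,h)$ with weight $F$, so it is nonincreasing in $t$. Its average over $(-h,t)$ with weight $GQ$ is thus at least its overall average $g/Z$. With $p\ge\frac12$, this yields

$$R(t)\le\Big(1-\frac g{2Z}\Big)R_0(t),\qquad\text{where}\quad R_0(t)=\int_{-h}^tGQ.$$

Jensen's inequality for the probability density $FP/Z$ now gives

$$g\ge Z\exp\Big(-\Big(1-\frac g{2Z}\Big)\frac IZ\Big),\qquad\text{where}\quad I=\int_{-h}^hR_0FP. \tag{17}$$

It remains to let $h\to\infty$. As noted before (11), the function $y=G(t)$ runs from $q$ to $1$, with $F=1+q-y$ and $dy=FG\,dt$. Here $2h=-2\log q/(1+q)$, so $q$ decreases to $0$. In the variable $y$ we have

$$FP\,dt=\frac{-\log(1+q-y)}y\,dy,\qquad R_0=\int_q^y\frac{-\log s}{1+q-s}\,ds.$$

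Write $\mathrm{Li}_2(y)=-\int_0^y\log(1-s)\,ds/s$. As $q$ decreases to $0$, these two expressions increase to $d\,\mathrm{Li}_2(y)$ and to $\mathrm{Li}_2(y)+\log y\,\log(1-y)$, respectively. By monotone convergence, $Z\to\zeta(2)$ and

$$I\to\frac{\zeta(2)^2}2-\int_0^1\frac{\log y\,\log^2(1-y)}y\,dy=\frac{\zeta(2)^2}2+2\sum_{k>m\ge1}\frac1{k^3m}=\frac7{10}\,\zeta(2)^2.$$

In the last step we used Euler's value $\pi^4/360$ of the double sum.

By (17), every limit point $g^*$ of $g\in[0,Z]$ satisfies

$$g^*e^{-0.35g^*}\ge\zeta(2)\,e^{-0.7\zeta(2)}>0.519.$$

The function $se^{-0.35s}$ is increasing on $[0,0.65]$, and its value at $0.65$ is below $0.518$. Hence $g^*>0.65$. For large $h$, the lemma now follows from (16) and Step 3. □

**Theorem 12.** *Let the entries of the $n\times n$ matrix $C$ be independent and all uniform on $[0,1]$, or all exponential with mean $1$. For every $\varepsilon>0$ there is an $n_0$ with the following property. For every $n\ge n_0$ and every fixed pair $a,b\ge0$ with (1), with probability at least $1-\varepsilon$ we have*

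$$\mathrm{OP}(C,a,b)\le\Big(\kappa-\frac{d(a,b)}{100}+\varepsilon\Big)\mathrm{TP}(C,a,b)\qquad\text{and}\qquad\mathrm{SH}(C,a,b)\ge(2\Omega-\varepsilon)\,n.$$

*The constants $\kappa=0.8851\ldots$ and $2\Omega=1.1342\ldots$ are best possible.*

**Proof.** The constants are best possible by (11). For the two inequalities it suffices to show that every sequence $(a,b)$ with $n\to\infty$ has a subsequence along which they hold whp. The second inequality is Lemma 10. For the first one, we pass to a subsequence along which the empirical distributions converge weakly. The limits satisfy $\mathbb E\alpha,\mathbb E\beta\le1$.

If both means equal $1$, then the subsequence is convergent, and Lemmas 9 and 11 apply. The inequality follows from

$$\frac{\omega+(2-\omega)d_\infty}{\zeta(2)+0.65\,d_\infty}=\kappa-\frac{(0.65\,\kappa+\omega-2)\,d_\infty}{\zeta(2)+0.65\,d_\infty}\le\kappa-\frac{0.03}{2.3}\,d_\infty.$$

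Otherwise we may assume $\delta=1-\mathbb E\alpha>0$. Fix $K,L>0$, and let $S=\{i:a_i>K\}$. Then $|S|\le n/K$, and $S$ has total supply at least $(\delta-o(1))n$. The sinks joined to $S$ by an edge of length at most $L$ have expected total demand at most $L|S|\le nL/K$.

So with probability at least $1-2L/(\delta K)$, every transportation plan sends at least $(\delta/2-o(1))n$ units along edges longer than $L$. Letting first $K$ and then $L$ grow, we see that $\mathrm{TP}\to\infty$. On the other hand, $\mathrm{OP}\le\frac1n\sum_vw_vm_v$ has expectation at most $2$. Hence $\mathrm{OP}/\mathrm{TP}\to0$. □

The theorem also shows that the smallest relative saving $1-\kappa$ is approached only if $d(a,b)\to0$, that is, only for asymptotically constant supplies and demands. The assumption that $a$ and $b$ do not depend on $C$ cannot be dropped: for the loads of an optimal overshipment plan, no further saving is possible.

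**Example 13.** Let $\alpha$ and $\beta$ have a common law of mean $1$, and let $\mu=\mathbb E\min\{\alpha,\beta\}$. Suppose that $(\alpha-\beta)^+$ is distributed as $\alpha$ with probability $1-\mu$, and is zero otherwise. This holds for the exponential law, where $\mu=\frac12$. It also holds for scaled geometric laws, and for the law with the two values $0$ and $1/\mu$.

All variables in (6) and (7) are then mixtures of $\alpha$ and $0$. The weight $z$ of $\alpha$ in $A$ solves $z=e^{-\mu z}$, and (7) reduces to the unit case with time scaled by $\mu$. Define $W$ by $We^W=\mu$. Under the moment assumptions of Theorem 8 we obtain

$$\frac{\mathrm{OP}}{\mathrm{TP}}\to\frac{2W+W^2}{\zeta(2)},\qquad\frac{\mathrm{SH}}n\to2e^{-W}.$$

For exponentially distributed supplies and demands, one thus ships 40.7% more and pays 49.7% less. As $\mu$ runs through $(0,1]$, every limiting ratio in $(0,\kappa]$ occurs.

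Theorem 12 gives a quantitative explanation of Finke's observation. His figures of 18.6% and 20.5% depend on his particular instances, and we do not claim to reproduce them. But in our model, savings and additional shipments of more than ten percent occur whp, whichever supplies and demands are fixed in advance.
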